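# When Does Model Averaging Survive Separation of the Complete Cases? A Sharp Threshold for Zero-Filled Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** With missing covariates, a generalized linear model can be estimated by averaging a complete-case fit with fits on single groups of covariates. When complete cases are few, the first fit is often infinite. We show that the average withstands this exactly when the zero-filled data are not separated, and we find the sample size at which that happens. The threshold is sharp and non-asymptotic, and it holds for Gaussian covariates with any covariance matrix. It lies between two bounds of the form in Hall's marriage theorem and has a closed form for balanced designs with independent groups. Unlike the Candès–Sur threshold for complete data, it depends on correlations among covariates that are independent of the response.

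Key Words: Missing completely at random, model averaging, separation, phase transition.

## 1 Introduction

The aim of this paper is to determine how many observations model averaging needs in a generalized linear model (GLM) with covariates missing completely at random.

Zheng and Liu (2017), building on Zhang et al. (2016), average a complete-case (CC) fit with sufficient-sample-information (SSI) fits. Each SSI fit uses one group of covariates and every row that observes it. The weights are chosen on the design matrix with zeros in place of the missing entries. Their theory assumes that every candidate converges at the root-$n$ rate. Yet in their hardest simulation the mean loss of the CC fit is over 200 times that of the average. Such losses are typical of separation, where the maximum likelihood estimator (MLE) does not exist. When does the average survive the divergence of its main ingredient?

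Separation is well understood for complete data. Deterministic criteria go back to Silvapulle (1981) and Albert and Anderson (1984); see Sablica et al. (2026) for a recent account. Cover (1965) found the threshold of two observations per covariate for random labels. Candès and Sur (2020) found the threshold for logistic regression with Gaussian covariates and a signal. It has been extended to elliptical covariates (Tang and Ye, 2020), to cone constraints without signal (Han and Ren, 2022), and to single-index models including Poisson regression (Koriyama and Bellec, 2025). In these Gaussian and elliptical results all rows share one covariance matrix. Zero-filled rows have several singular covariance matrices, which cannot be standardized together.

Two further works are close to ours. Verchand and Montanari (2024) analyze ridge-penalized logistic regression after imputation, with independent entries that are missing independently. Loureiro et al. (2021) analyze Gaussian mixtures with positive definite covariances. They assume a coercive objective and a unique solution of their fixed-point equations, and locate separability thresholds numerically. We know of no sharp threshold for data with missing groups.

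We first reduce the question about averaging to the existence of the MLE on the zero-filled data. We then prove a sharp threshold for that event, allowing an intercept, omitted covariates, a growing number of missing patterns and an arbitrarily ill-conditioned covariance matrix.

Section 2 sets up the model, and Section 3 gives the reduction. Section 4 states the threshold and evaluates it. Section 5 works out three designs, and Section 6 concludes. All proofs are in the appendix.

## 2 Model framework and separation

The responses have densities
$$\exp\Big\{\frac{y_i\theta_{0i}-b(\theta_{0i})}{\phi}+c(y_i,\phi)\Big\},\qquad i=1,\dots,n,\tag{1}$$
where $\phi$ is known and $b$ is finite and strictly convex on $\mathbb R$. This covers logistic, binomial, Poisson and normal regression.

The covariates $x_i\in\mathbb R^K$ form $m$ groups of sizes $K_1,\dots,K_m$, and each group is observed or missing as a whole. Let $R_1,\dots,R_L$ be the nonempty sets of observed groups that occur. We assume that they cover $\{1,\dots,m\}$. Pattern $r$ occurs in $n_r$ rows, and $n_{\min}=\min_r n_r$. Let $D_r$ be the diagonal matrix with ones at the coordinates observed in pattern $r$ and zeros elsewhere. A row with this pattern enters the zero-filled matrix $\tilde X$ as $\tilde x_i=D_rx_i$. Rows with nothing observed count towards $n$ but play no other role.

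Up to constants, the negative log-likelihood of the zero-filled data is
$$\ell(\beta)=\sum_i\{b(\tilde x_i^T\beta)-y_i\tilde x_i^T\beta\}.$$
The CC fit $\hat\beta^{(1)}$ minimizes $\ell_{CC}$, the same sum over the complete rows. The SSI fit $\hat\beta^{(j+1)}$ minimizes $\ell$ over vectors supported on group $j$.

Put $y_\pm=b'(\pm\infty)$. Define $I(y)=[0,\infty)$ if $y=y_+$, $I(y)=(-\infty,0]$ if $y=y_-$, and $I(y)=\{0\}$ otherwise. A vector $d\ne0$ *separates* the data if $\tilde x_i^Td\in I(y_i)$ for all $i$. If there is no such vector, the data *overlap*.

Each term of $\ell$ has nonnegative asymptotic slope in direction $d$, and the slope is zero exactly when $\tilde x_i^Td\in I(y_i)$. Hence overlap is equivalent to boundedness of the sublevel sets of $\ell$, and to the existence of a unique minimizer.

**Example.** Consider logistic regression with two groups of size one and
$$\tilde X=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\0\\0\end{pmatrix}.$$
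Each pattern is separated on its own, and there is no CC fit. A vector separating all rows would satisfy $d_1+d_2\ge0$, $d_1\le0$ and $d_2\le0$. So the pooled data overlap.

## 3 Weight Choice under Separation

For $w$ in the unit simplex, let $\hat\beta(w)=\sum_sw_s\hat\beta^{(s)}$. Zheng and Liu choose $w$ to minimize
$$\mathscr G(w)=2\phi^{-1}\ell\{\hat\beta(w)\}+\lambda_nw^Tk,\qquad k=(K,K_1,\dots,K_m)^T,\quad\lambda_n\ge0.\tag{2}$$

If the complete cases are separated, an algorithm returns some vector $v$ that nearly minimizes $\ell_{CC}$, and $v$ can be arbitrarily large. Write $\hat\beta[v]$ for an average selected by (2) when $v$ replaces $\hat\beta^{(1)}$. We call the procedure *stable* if $\tilde X$ has full column rank, the SSI fits exist, and $\hat\beta[v_t]$ is bounded along every sequence with $\ell_{CC}(v_t)\to\inf\ell_{CC}$.

**Theorem 1.** *The procedure is stable if and only if the zero-filled data overlap. Under overlap, $\sup_{v\in\mathbb R^K}\|\hat\beta[v]\|<\infty$. If overlap fails while $\tilde X$ has full column rank and the SSI fits exist, then $\|\hat\beta[v_t]\|\to\infty$ along some minimizing sequence of $\ell_{CC}$.*

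Thus stability is decided by the existence of the zero-filled MLE, although that estimator is not one of the candidates.

## 4 The Sharp Threshold

We use three conditions.

**Condition (C.1)** The triples $(x_i,\theta_{0i},y_i)$ are independent copies of $(x,\theta_0,y)$ and are independent of the missing patterns. Given $(x,\theta_0)$, the response follows (1).

**Condition (C.2)** $(x,\theta_0)$ is jointly normal, possibly degenerate, and $\Omega=E(xx^T)$ is nonsingular.

**Condition (C.3)** $E\theta_0^2\le\gamma^2$.

One coordinate of $x$ may be constant, and $\theta_0$ need not be a function of $x$. Probabilities are conditional on the patterns. Positive constants $c,C$ depend only on $\gamma$ and the family (1).

Let $\rho_y(t)$ be the distance from $t$ to $I(y)$, and put $F_r(\beta)=\{E\rho_y(x^TD_r\beta)^2\}^{1/2}$. Take independent copies $x^{(1)},\dots,x^{(L)}$ of $x$, one for each pattern, and define
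$$W(\alpha)=E\sup_{\beta\ne0}\frac{\sum_r\alpha_r\,x^{(r)T}D_r\beta}{\sum_r\alpha_r\sqrt{n_r}\,F_r(\beta)},\qquad \Gamma=\inf_{\alpha\in(0,\infty)^L}W(\alpha).\tag{3}$$
The *critical sample size* $n^*=n\Gamma^2$ depends on the counts only through the proportions $n_r/n$.

**Theorem 2.** *Assume (C.1)–(C.3). Let $0<\delta\le1$ and $n_{\min}\delta^2\ge CL\log(2nK)$.*

*(i) If $\Gamma\le1-\delta$, the zero-filled data overlap with probability at least $1-\exp(-cn_{\min}\delta^2)$.*

*(ii) If $\Gamma\ge1+\delta$, they overlap with probability at most $\exp(-cn_{\min}\delta^2)$.*

The proof uses the form of Gordon's inequality for several matrices due to Dhifallah and Lu (2021) and Akhtiamov et al. (2024). It handles one $\alpha$ at a time, whereas (ii) requires all $\alpha$ at once, including those whose coordinates have very different scales. The key observation is that $\alpha$ enters only through a subspace. These subspaces have a small covering number regardless of $\Omega$.

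We next bound $\Gamma$ by combinatorial quantities. Throughout, $Z,Z_1,Z_2,\dots$ are standard normal variables independent of everything else. Let $\mathcal V_r$ be the $L^2$ projection of $\operatorname{span}\{1,\theta_0\}$ onto the span of the covariates observed in pattern $r$. Define
$$h_0=E\rho_y(Z)^2,\qquad h_r=\min_{V\in\mathcal V_r}E\rho_y(V+Z)^2 .$$
For a nonempty set $A$ of groups, let $K_A=\sum_{j\in A}K_j$, and write $r\sim A$ if $R_r$ meets $A$.

**Theorem 3.** *Under (C.1)–(C.3),*
$$\Gamma_0-C\sqrt{L/n_{\min}}\le\Gamma\le\Gamma_1+C\sqrt{L/n_{\min}},$$
*where*
$$\Gamma_0^2=\max_A\frac{K_A}{h_0\sum_{r\sim A}n_r},\qquad\Gamma_1^2=\max_A\frac{K_A}{\sum_{r\sim A}h_rn_r}.$$

The inequality $\Gamma_1\le1$ is Hall's condition for an allocation in which each row of pattern $r$ supports $h_r$ parameters from the groups it observes. If $Ex=0$ and $\theta_0$ is constant, then $\Gamma_0=\Gamma_1$. For fixed proportions and $K\to\infty$, Theorems 2 and 3 show that $n^*$ is of order $K$ and that the transition occurs within $n^*\pm O(\sqrt{K\log K})$.

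For independent groups, (3) reduces to a problem whose dimension does not grow with the group sizes. In that case, with $Ex=0$, we can write $\theta_0=\sum_j\gamma_j\eta_j+\epsilon$. Here $\eta_j$ is a standardized linear function of group $j$, and $\epsilon$ is independent of $x$. Call the design *balanced* if the $K_j$ are equal, the $\gamma_j$ are equal, and the pattern counts are invariant under a transitive group of permutations of $\{1,\dots,m\}$.

**Theorem 4.** *Assume (C.1)–(C.3), $Ex=0$, independent groups and $K_j\ge2$. Then $|\Gamma-\Gamma_2|\le C\sqrt{m/n_{\min}}$, where*
$$\Gamma_2=\inf_\alpha\ \sup_{0\ne(a,s)\in\mathbb R^m\times[0,\infty)^m}\frac{\sum_js_j\big(K_j\sum_{r:j\in R_r}\alpha_r^2\big)^{1/2}}{\sum_r\alpha_r\big\{n_rE\rho_y\big(\sum_{j\in R_r}(a_j\eta_j+s_jZ_j)\big)^2\big\}^{1/2}}.\tag{4}$$
*For a balanced design,*
$$\frac K{\Gamma_2^2}=\min_{t\in\mathbb R}\sum_rn_r\varphi_{|R_r|}(t),\qquad\varphi_l(t)=E\rho_y\Big(Z+t\,\frac{\eta_1+\dots+\eta_l}{\sqrt l}\Big)^2.\tag{5}$$

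For $m=1$, (5) is the boundary of Candès and Sur (2020) without intercept, and that of Koriyama and Bellec (2025) for GLMs.

For logistic regression without signal, normality can be dropped. The next result adapts an argument of Kozma and Moran (2013) on orientations of graphs.

**Theorem 5.** *Assume (C.1) for the logistic family with $\theta_0=0$, and let $x$ have a Lebesgue density. Retain each row independently with probability $1/2$, and let $N_A$ count the retained rows that observe a group in $A$. Then*
$$P(N_A>K_A\text{ for all }A\neq\emptyset)\le P(\text{overlap})\le P(N_A\ge K_A\text{ for all }A\ne\emptyset).$$

## 5 Numerical illustrations

All three designs are logistic. The numbers are computed from the formulas above, without simulation.

The first is the hardest missing-data design of Zheng and Liu (2017), with the signal removed. It has $n=100$, two covariates that are always observed, and two that are observed independently with probability $0.3085$. Apply Theorem 5 and average over the patterns. The CC fit fails to exist uniquely with probability at least $P\{\mathrm{Bin}(100,0.0476)\le3\}>0.29$. A union bound over $A$ shows that the average is unstable with probability below $3\times10^{-6}$.

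The second has two centered independent groups of size $K/2$ and $\theta_0=\gamma(\eta_1+\eta_2)/\sqrt2$. A quarter of the rows observe each of the four subsets of groups. At $\gamma=0$ we have $\varphi_l(t)=(1+t^2)/2$. Integration in polar coordinates gives
$$\lim_{\gamma\to\infty}\varphi_l(t)=\frac{(1+t^2)(\psi-\sin\psi\cos\psi)}\pi,\qquad\psi=\arccos\frac{t\sqrt{l/2}}{\sqrt{1+t^2}}.$$

Table 1. Critical value of $n/K$ from (5), with $K\to\infty$ first.

| | SSI fits exist | Average is stable | CC fit exists | MLE exists if nothing is missing |
|---|---|---|---|---|
| $\gamma=0$ | 2 | 8/3 | 8 | 2 |
| $\gamma\to\infty$ | ≈ 2.7 | ≈ 4.2 | ∞ | ∞ |

Table 1 shows that the average can need an arbitrarily small fraction of the sample required by its CC candidate. Under a strong signal, it even needs fewer rows than the MLE would need if nothing were missing.

The third design shows that no formula in the group sizes, pattern proportions and signal strengths can replace (3). Let $\eta\sim N(0,1)$ and $x',x''\sim N(0,I_q)$ be independent, and let $\theta_0=\gamma\eta$ with $\gamma>0$. Group 1 is $(\eta,x')$ and is always observed. Group 2 is $\kappa x'+\sqrt{1-\kappa^2}\,x''$, with $0\le\kappa<1$, and is observed in half of the rows. Put $h=\min_tE\rho_y(Z+t\eta)^2$.

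**Proposition 1.** *For $\kappa=0$, $\limsup_{q\to\infty}n^*/K<1/h$. For $0<\kappa<1$,*
$$\liminf_{q\to\infty}\frac{n^*}K\ge\Big(\sqrt h+\frac{2\sqrt{1-\kappa^2}}\kappa\Big)^{-2}.$$

The last bound tends to $1/h$ as $\kappa\to1$. So a correlation between pure noise covariates changes $n^*$ by a constant factor. Since $n\Gamma_1^2=K/h$ here, the upper bound of Theorem 3 is also approached.

## 6 Concluding Remarks

We have characterized when the averaging estimator withstands separation of the complete cases, and have located the transition. The same threshold governs the MLE after zero imputation. Three questions remain open: whether (3) extends to non-Gaussian covariates with a signal, whether the logarithm in Theorem 2 can be removed, and how large the loss of the average is just above the threshold.

## 7 Appendix

### Proof of Theorem 1

Under overlap, $\tilde X$ has full column rank and $\ell$ has bounded sublevel sets, so the SSI fits exist. Comparing the selected weight with the second vertex of the simplex gives, for every $v$,
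$$\ell(\hat\beta[v])\le\ell(\hat\beta^{(2)})+\phi\lambda_nK/2\le\ell(0)+\phi\lambda_nK/2 .$$
This bounds $\hat\beta[v]$ uniformly.

Conversely, let $d$ separate the data, and suppose that $\tilde X$ has full column rank and the SSI fits exist. In direction $d$, the function $\ell$ is strictly decreasing and $\ell_{CC}$ is nonincreasing. Take a minimizing sequence $u_t$ of $\ell_{CC}$, and put $c_t=t(1+\|u_t\|)$ and $v_t=u_t+c_td$. Then $v_t$ is also minimizing, and $v_t/c_t\to d$.

Suppose that $\hat\beta[v_t]$ has a bounded subsequence. Along a further subsequence, the selected weights satisfy $c_t\hat w_{t,1}\to\tau<\infty$ and $\hat w_t\to w^*$, with $w_1^*=0$. The minimum of (2) then tends to
$$g(\tau)=2\phi^{-1}\ell\Big(\sum_{s\ge2}w_s^*\hat\beta^{(s)}+\tau d\Big)+\lambda_nk^Tw^*.$$
Now mix $w^*$ with the first vertex, giving that vertex weight $(\tau+1)/c_t$. The criterion at these weights tends to $g(\tau+1)<g(\tau)$, a contradiction. ∎

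### Notation and three lemmas

Let $\eta$ be the standardized version of $\theta_0$, or an independent standard normal variable if $\theta_0$ is constant. Put $\zeta=(1,\eta)^T$. We can write $x=B_0\zeta+B_1\xi$, with $\xi\sim N(0,I_K)$ independent of $(\eta,y)$. Let $T_r=(B_0,B_1)^TD_r$, so that $T_r^TT_r=D_r\Omega D_r$.

The rows of pattern $r$ form the matrix $(\Xi_r,G_r)T_r$. Here $\Xi_r$ has rows $\zeta_i^T$, and the $G_r$ are independent standard Gaussian matrices, independent of all $(\eta_i,y_i)$.

For $(a,s)\in\mathbb R^2\times\mathbb R$, let $f(a,s)=\{E\rho_y(a^T\zeta+sZ)^2\}^{1/2}$. This function is sublinear, and
$$c_0\|(a,s)\|\le f(a,s)\le\|(a,s)\|\tag{A.1}$$
for a constant $c_0>0$. To see the lower bound, note that $\rho_y(t)^2=t_+^21\{y\ne y_+\}+t_-^21\{y\ne y_-\}$. On $\{|\eta|\le1\}$ we have $|\theta_0|\le2\gamma$, so both indicators have conditional mean at least $c$. Thus
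$$f(a,s)^2\ge cE[(a^T\zeta+sZ)^2;|\eta|\le1]\ge cE[\eta^2;|\eta|\le1]\,\|(a,s)\|^2 .$$

Let $N=L(K+2)$. Write $z\in\mathbb R^N$ as $(z_r)_{r\le L}$, with $z_r=(a_r,v_r)\in\mathbb R^2\times\mathbb R^K$. Define
$$p(z)=\sum_r\sqrt{n_r}f(a_r,\|v_r\|),\qquad E_\alpha=\{(\alpha_rT_r\beta)_r:\beta\in\mathbb R^K\},\qquad Q_\alpha=\{z\in E_\alpha:p(z)\le1\}.$$
The space $E_\alpha$ has dimension $K$. Let $P_\alpha$ be the orthogonal projection onto it. By (A.1),
$$\sum_r\|z_r\|\le Cn_{\min}^{-1/2}\qquad\text{on }Q_\alpha.\tag{A.2}$$

With independent copies $(\zeta^{(r)},\xi_r)$ of $(\zeta,\xi)$, definition (3) reads $W(\alpha)=E\max_{Q_\alpha}\sum_r(a_r^T\zeta^{(r)}+\xi_r^Tv_r)$. Hence
$$|W(\alpha)-\omega(\alpha)|\le C\sqrt{L/n_{\min}},\qquad\text{where }\ \omega(\alpha)=E\max_{Q_\alpha}\sum_r\xi_r^Tv_r.\tag{A.3}$$

Take further independent standard Gaussian scalars $\nu_r$ and vectors $g_r$, where $g_r$ has one entry for each row of $G_r$. Set
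$$H(u,z)=\sum_ru_r^T(\Xi_ra_r+G_rv_r),\qquad\Delta(u,z)=\sum_r\nu_r\|u_r\|\|v_r\|,$$
$$H'(u,z)=\sum_r\big\{u_r^T(\Xi_ra_r+\|v_r\|g_r)-\|u_r\|\xi_r^Tv_r\big\}.$$

**Lemma 1** (Gordon, 1985; Akhtiamov et al., 2024, Lemma 1). *Conditionally on all $(\eta_i,y_i)$, for nonempty compact sets $U,V$ and real $t$,*
$$P\{\min_V\max_U(H+\Delta)\ge t\}\ge P\{\min_V\max_UH'\ge t\},$$
$$P\{\min_U\max_V(-H+\Delta)\ge t\}\ge P\{\min_U\max_V(-H')\ge t\}.$$

Gordon's comparison theorem applies because the two processes have equal means, and their covariances differ by
$$\sum_r(\|u_r\|\|u_r'\|-u_r^Tu_r')(\|v_r\|\|v_r'\|-v_r^Tv_r').$$
This is nonnegative and vanishes when $u=u'$ or $z=z'$.

**Lemma 2.** *Let $\hat f_r(a,s)=\{\sum_i\rho_{y_i}(a^T\zeta_i+sg_{ri})^2\}^{1/2}$, where the sum has $n_r$ or $n_r+1$ independent terms. If $1\le\tau\le n_r$, then with probability at least $1-Cn^{3/2}e^{-\tau}$,*
$$|\hat f_r(a,s)-\sqrt{n_r}f(a,s)|\le C\sqrt\tau\,\|(a,s)\|\qquad\text{for all }(a,s).$$

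*Proof.* For a unit vector $(a,s)$, the summands are at most $1+\eta_i^2+g_{ri}^2$. Bernstein's inequality gives $|\hat f_r^2-n_rf^2|\le C\sqrt{n_r\tau}$ with probability at least $1-2e^{-\tau}$. Divide by $\hat f_r+\sqrt{n_r}f\ge c_0\sqrt{n_r}$, and take a union bound over a $1/(2\sqrt n)$-net of the unit sphere of $\mathbb R^3$.

The Lipschitz constant of the sublinear function $\hat f_r$ is its maximum on the sphere. This is at most twice its maximum on the net, hence at most $C\sqrt{n_r}$. The estimate therefore extends from the net to the sphere. ∎

**Lemma 3.** *There is a deterministic set $\mathcal N\subset(0,\infty)^L$ with at most $(2nK)^{CL}$ elements such that, for every $\alpha$, some $\alpha'\in\mathcal N$ satisfies $\|P_\alpha-P_{\alpha'}\|_{\rm op}\le(nK)^{-1/2}$.*

*Proof.* Put $S_\alpha=\sum_r\alpha_r^2T_r^TT_r$. Block $(r,r')$ of $P_\alpha$ is $\alpha_r\alpha_{r'}T_rS_\alpha^{-1}T_{r'}^T$. So each entry of $P_\alpha$ has the form $q_{ij}(\alpha)/\det S_\alpha$. Both polynomials have degree at most $2K$, and the denominator is positive.

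Let $M=\lceil N\sqrt{nK}\rceil$, and consider the $J=N^2(2M+1)$ polynomials
$$q_{ij}(\alpha)-(l/M)\det S_\alpha,\qquad l=-M,\dots,M.$$
Any $J\ge L$ real polynomials of degree at most $D$ in $L$ variables take at most $(8eDJ/L)^L$ sign vectors in $\{-,0,+\}^J$ (Warren, 1968; Pollack and Roy, 1993). Choose one positive $\alpha'$ for each sign vector that occurs on $(0,\infty)^L$.

The entries of a projection lie in $[-1,1]$. Two projections with the same sign vector therefore differ by at most $1/M$ in every entry, and by at most $N/M$ in operator norm. ∎

### Proof of Theorem 2

Put $\tau=c_1n_{\min}\delta^2$ and $\varepsilon=\sqrt{\tau/n_{\min}}=\sqrt{c_1}\,\delta$. The constants multiplying $\varepsilon$ below do not depend on $c_1$. We first choose $c_1$ small. We then choose the constant in the theorem so that $\tau$ exceeds a sufficiently large multiple of $L\log(2nK)$.

Fix $\alpha$. By Lemma 2, (A.1)–(A.3) and Gaussian concentration, the following hold outside an event of probability at most $CLn^{3/2}e^{-\tau}$:

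- (a) $|\sum_r\hat f_r(a_r,\|v_r\|)-p(z)|\le C\varepsilon$ on $Q_\alpha$, and each $\hat f_r$ is positive away from the origin.
- (b) $|\max_{Q_\alpha}\sum_r\xi_r^Tv_r-W(\alpha)|\le C\varepsilon$.
- (c) $|\Delta(u,z)|\le C\varepsilon$ whenever $z\in Q_\alpha$ and all $\|u_r\|\le1$.

Let $\mathcal C_r$ be the polar cone of the product of the sets $I(y_i)$ over the rows of pattern $r$. The dual formula for the distance to a convex cone gives
$$\hat f_r(a,s)=\max\{u_r^T(\Xi_ra+sg_r):u_r\in\mathcal C_r,\ \|u_r\|\le1\}.\tag{A.4}$$
A positive maximum is attained at a unit vector.

*Part (i).* Choose $\alpha$ with $W(\alpha)\le1-\delta/2$. Let
$$U=\{u:u_r\in\mathcal C_r,\ \|u_r\|\le1\text{ for all }r\},\qquad V=\{z\in E_\alpha:p(z)=1\}.$$
By (A.4), (a) and (b), every $z\in V$ satisfies
$$\max_UH'(u,z)\ge\sum_r\hat f_r(a_r,\|v_r\|)-\sum_r\xi_r^Tv_r\ge1-W(\alpha)-C\varepsilon\ge\delta/4 .$$
Lemma 1 and (c) give $\min_V\max_UH>0$ with probability at least $1-e^{-\tau/2}$.

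If $d$ separated the data, a positive multiple $z$ of $(\alpha_rT_rd)_r$ would lie in $V$ and satisfy $H(u,z)\le0$ for all $u\in U$. So the data overlap on this event.

*Part (ii).* Append one independent row to each pattern. In this part $H$, $H'$, $\hat f_r$ and $\mathcal C_r$ refer to the enlarged sample, while $p$ and $Q_\alpha$ are unchanged. Let
$$U=\{u:u_r\in\mathcal C_r,\ \|u_r\|=1\text{ for all }r\},\qquad\Psi(\alpha)=\min_U\max_{Q_\alpha}(-H).$$
For fixed $\alpha$, (A.4), (a) and (b) give
$$\min_U\max_{Q_\alpha}(-H')\ge\max_{Q_\alpha}\sum_r\{\xi_r^Tv_r-\hat f_r(a_r,\|v_r\|)\}\ge W(\alpha)-1-C\varepsilon\ge3\delta/4 .$$
Apply Lemma 1 and (c), take a union bound over $\mathcal N$, and add a chi-square tail bound. With probability at least $1-e^{-\tau/2}$,
$$\min_{\alpha'\in\mathcal N}\Psi(\alpha')\ge\delta/2\qquad\text{and}\qquad\sum_r\|(\Xi_r,G_r)\|_F^2\le CnK.\tag{A.5}$$

We show that (A.5) excludes overlap of the original data. Under overlap, the cone $\{\sum_iu_i\tilde x_i:u_i\in I(y_i)^\circ\}$ generated by the original rows has polar $\{0\}$. It is finitely generated, so it equals $\mathbb R^K$.

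Give each appended row a nonzero multiplier from its polar cone $I(y)^\circ$, and cancel the resulting sum with the original rows. This produces nonzero vectors $u_r\in\mathcal C_r$ with
$$\sum_ru_r^T(\Xi_r,G_r)T_r=0 .$$
Put $\alpha_r=\|u_r\|$ and $\bar u_r=u_r/\alpha_r$. Then $\bar u\in U$, and $H(\bar u,\cdot)$ vanishes on $E_\alpha$.

Take $\alpha'$ from Lemma 3. For $z\in Q_{\alpha'}$, (A.2) and (A.5) yield
$$|H(\bar u,z)|=|H(\bar u,(P_{\alpha'}-P_\alpha)z)|\le C\sqrt{nK}\,(nK)^{-1/2}\|z\|\le Cn_{\min}^{-1/2}<\delta/2 .$$
Thus $\Psi(\alpha')<\delta/2$, which contradicts (A.5). ∎

### Proof of Theorem 3

By (A.3), it suffices to bound $\inf_\alpha\omega(\alpha)$.

*Lower bound.* Fix $\alpha$ and $A$. Restrict $\beta$ to be supported on $A$ and to satisfy $a_r=0$ for all $r$. This gives a subspace of $E_\alpha$ of dimension at least $K_A-2L$, on which
$$p(z)=\sum_{r\sim A}\sqrt{h_0n_r}\,\|z_r\|\le\Big(h_0\sum_{r\sim A}n_r\Big)^{1/2}\|z\|.$$
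A standard Gaussian vector in dimension $q$ has mean norm at least $\sqrt q-1$. Hence
$$\omega(\alpha)\ge\frac{\sqrt{K_A}-\sqrt{2L}-1}{(h_0\sum_{r\sim A}n_r)^{1/2}}.$$
Since $h_0\ge1/2$, the lower bound follows.

*Upper bound.* We choose $\alpha$ by a log-determinant scaling argument in the manner of Barthe (1998) and Forster (2002). By the supply–demand form of Hall's theorem (Gale, 1957), there are numbers $k_{jr}\ge0$, zero unless $j\in R_r$, with
$$\sum_rk_{jr}=K_j,\qquad d_r:=\sum_jk_{jr}\le\Gamma_1^2h_rn_r .$$

Define $\Lambda(s)=\log\det(\sum_re^{s_r}D_r\Omega D_r)-\sum_rd_rs_r$ on $\mathbb R^L$. Then
$$\Lambda(s)\ge K\log\lambda_{\min}(\Omega)+\sum_jK_j\max_{r:j\in R_r}s_r-\sum_{j,r}k_{jr}s_r\ge K\log\lambda_{\min}(\Omega).$$
A smooth function that is bounded below has points with arbitrarily small gradient. With $\alpha_r^2=e^{s_r}$, the $r$th partial derivative of $\Lambda$ is $\operatorname{tr}(P_\alpha)_{rr}-d_r$. We may therefore fix $\alpha$ with
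$$\operatorname{tr}(P_\alpha)_{rr}\le\Gamma_1^2h_rn_r+1\qquad\text{for all }r.\tag{A.6}$$

Identify $z_r$ isometrically with the random variable $a_r^T\zeta+v_r^T\xi$, and let $\Pi_r$ be the projection onto $\mathcal V_r$. It has rank at most two. For $z\in E_\alpha$, the variable $z_r-\Pi_rz_r$ lies in the span of the covariates observed in pattern $r$ and is orthogonal to $\mathcal V_r$. It is therefore orthogonal to $1$ and $\theta_0$. By normality and (C.1), it is centered and independent of $(y,\Pi_rz_r)$. Consequently
$$f(a_r,\|v_r\|)\ge\sqrt{h_r}\,\|z_r-\Pi_rz_r\|.$$
Also $h_r\ge c_0^2$ by (A.1).

Let $\bar\xi\sim N(0,I_N)$ and $Y=P_\alpha\bar\xi$, with blocks $Y_r$. Jensen's inequality gives $\omega(\alpha)\le E\max_{Q_\alpha}\bar\xi^Tz=E\max_{Q_\alpha}Y^Tz$. Since
$$Y_r^Tz_r\le\|Y_r\|\|z_r-\Pi_rz_r\|+\|\Pi_rY_r\|\|z_r\|,$$
we obtain
$$\omega(\alpha)\le E\max_r\Big\{\frac{\|Y_r\|}{\sqrt{h_rn_r}}+\frac{\|\Pi_rY_r\|}{c_0\sqrt{n_r}}\Big\}.$$
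Finally, $E\|Y_r\|^2=\operatorname{tr}(P_\alpha)_{rr}$ and $E\|\Pi_rY_r\|^2\le2$, while $\operatorname{var}\|Y_r\|\le1$ by the Gaussian Poincaré inequality. With (A.6), these bound the right side by $\Gamma_1+C\sqrt{L/n_{\min}}$. ∎

### Proof of Theorem 4

An invertible linear change within each group leaves (3) unchanged. So take $x\sim N(0,I_K)$, with $\eta_j$ the first coordinate of group $j$. Let $a_j$ be the coefficient of $\eta_j$, and let $s_j$ be the norm of the other coefficients in that group. The denominators in (3) and (4) then agree.

Put $\sigma_j^2=\sum_{r:j\in R_r}\alpha_r^2$. Maximizing over directions turns the numerator in (3) into $\sum_j\sigma_j(a_jZ_j'+s_j\chi_j)$. Here $Z_j'$ is standard normal and $\chi_j$ is a chi variable with $K_j-1$ degrees of freedom. By (A.1), the denominator is at least $c_0\{n_{\min}\sum_j\sigma_j^2(a_j^2+s_j^2)\}^{1/2}$. The two ratios therefore differ, uniformly, by at most
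$$\frac{\big[\sum_j\{Z_j'^2+(\chi_j-\sqrt{K_j})^2\}\big]^{1/2}}{c_0\sqrt{n_{\min}}}.$$
Its mean is at most $C\sqrt{m/n_{\min}}$, which proves the first claim.

For a balanced design, let $t^*$ attain the minimum $\Phi$ in (5), and put $q_r^2=n_r\varphi_{|R_r|}(t^*)/|R_r|$. Transitivity gives $\sum_{r:j\in R_r}q_r^2=\Phi/m$ for every $j$.

Take any $\alpha$, and evaluate (4) at $a_j=t^*$, $s_j=1$. The denominator is $\sum_r\alpha_r|R_r|q_r$. By Cauchy–Schwarz, $\sigma_j\ge\sqrt{m/\Phi}\sum_{r:j\in R_r}\alpha_rq_r$. So the numerator is at least $\sqrt{K/\Phi}$ times the denominator, and $\Gamma_2\ge\sqrt{K/\Phi}$.

For the reverse inequality, take $\alpha_r=q_r$. The numerator is linear in $(a,s)$, the denominator is convex, and both are invariant under the permutation group. Averaging over that group and rescaling, we may restrict to $a_j=t$, $s_j=1$. The ratio becomes
$$\frac{\sqrt{K\Phi}}{\sum_rn_r\{\varphi_{|R_r|}(t^*)\varphi_{|R_r|}(t)\}^{1/2}}.$$
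This denominator is convex in $t$. Its derivative at $t^*$ is $\frac12\sum_rn_r\varphi_{|R_r|}'(t^*)=0$, so its minimum is $\Phi$. ∎

### Proof of Theorem 5

For a set $J$ of rows, let $N_A(J)$ count those that observe a group in $A$. Almost surely, $\tilde X_J$ has rank $K$ if and only if $N_A(J)\ge K_A$ for all $A$. Indeed, by Hall's theorem this condition says that the columns can be matched to distinct rows that observe them. Such a matching exists exactly when some $K\times K$ minor is a nonzero polynomial in the observed entries.

Fix such an $\tilde X$, and let $\mathcal S\subset\{0,1\}^n$ be the set of label vectors that give overlap. A set of coordinates is *shattered* if each labelling of it extends to a member of $\mathcal S$. It is *strongly shattered* if one extension works for all its labellings. The sandwich theorem (see Kozma and Moran, 2013, Theorem 5 of the arXiv version) places $|\mathcal S|$ between the number of strongly shattered sets and the number of shattered sets.

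Suppose that $N_A(J)>K_A$ for all $A$. Then $\tilde X_J$ keeps rank $K$ after the deletion of any one row. Hence $\tilde X_J^Tu=0$ for some $u$ with no zero coordinate. Label $J$ by $y_i=1\{u_i>0\}$. For a separating $d$, the numbers $u_i\tilde x_i^Td$, $i\in J$, would be nonnegative with sum zero, which forces $d=0$. So $J^c$ is strongly shattered.

Suppose instead that $N_A(J)<K_A$ for some $A$. Take $d\ne0$ with $\tilde X_Jd=0$, and label $J^c$ by the signs of $\tilde x_i^Td$. Then $d$ separates every extension, so $J^c$ is not shattered. Dividing the counts by $2^n$ completes the proof. ∎

### Proof of Proposition 1

Write $f_0(a,s)=\{E\rho_y(a\eta+sZ)^2\}^{1/2}$, so that $f_0(a,s)\ge\sqrt h\,s$ for $s\ge0$. We have $f_0(0,1)^2=1/2$. The derivative of $f_0(a,1)^2$ at $a=0$ is $-2E(Z_-)E\{(2y-1)\eta\}<0$. Hence $h<1/2$.

Let $\kappa=0$, and use (4) with $\alpha=(1,\epsilon)$, where $0<\epsilon\le1$. The coefficient $a_2$ only adds independent noise to the denominator, so we may set it to zero. With $s=(s_1^2+s_2^2)^{1/2}$,
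$$\sqrt n\,\Gamma_2\le\sqrt{2(q+1)}\,\sup\frac{s_1\sqrt{1+\epsilon^2}+\epsilon s_2}{f_0(a,s_1)+\epsilon f_0(a,s)}.$$
In this ratio, the denominator minus $\sqrt h$ times the numerator is at least $\epsilon\Upsilon-\epsilon^2s_1/2$, where
$$\Upsilon=\{f_0(a,s_1)-\sqrt h\,s_1\}+\{f_0(a,s)-\sqrt h\,s_2\}.$$

Both braces are nonnegative. If $\Upsilon=0$, the second gives $s_1=0$, the first then gives $a=0$, and $h<1/2$ finally gives $s_2=0$. By compactness, $\Upsilon\ge c\|(a,s_1,s_2)\|$. For a small fixed $\epsilon$, the supremum is therefore strictly below $h^{-1/2}$, and it does not depend on $q$. Since $K=2q+1$, Theorem 4 gives the first claim.

Let $\kappa>0$, and let $t^*$ satisfy $f_0(t^*,1)^2=h$. Let $x_1',x_2'$ be the copies of $x'$ in (3), with pattern 2 the complete one. Choose $\beta=(t^*,\beta',\beta'')$ so that
$$\beta'=x_1'/\|x_1'\|,\qquad\beta'+\kappa\beta''=x_2'/\|x_2'\|.$$
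Then $\|\beta''\|\le2/\kappa$. The numerator in (3) has mean at least $(\alpha_1+\alpha_2)(\sqrt q-1)$. Since $\rho_y$ is 1-Lipschitz, the denominator is always at most
$$(\alpha_1+\alpha_2)\sqrt{n/2}\,\big(\sqrt h+2\sqrt{1-\kappa^2}/\kappa\big).$$
The supremum in (3) is nonnegative, so it is at least the numerator divided by this bound. Taking expectations and the infimum over $\alpha$ gives the second claim. ∎

## References

Akhtiamov, D., Bosch, D., Ghane, R., Varma, K. N., & Hassibi, B. (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

Albert, A., & Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71, 1–10.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 335–361.

Candès, E. J., & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48, 27–42.

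Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 326–334.

Dhifallah, O., & Lu, Y. M. (2021). On the inherent regularization effects of noise injection during training. *International Conference on Machine Learning*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 612–625.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1073–1082.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50, 265–289.

Han, Q., & Ren, H. (2022). Gaussian random projections of convex cones: Approximate kinematic formulae and applications. arXiv:2212.05545.

Koriyama, T., & Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *International Conference on Machine Learning*. arXiv:2501.03163.

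Kozma, L., & Moran, S. (2013). Shattering, graph orientations, and connectivity. *Electronic Journal of Combinatorics*, 20(3). arXiv:1211.1319.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., & Zdeborová, L. (2021). Learning Gaussian mixtures with generalised linear models: Precise asymptotics in high-dimensions. arXiv:2106.03791.

Pollack, R., & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 573–577.

Sablica, L., Hornik, K., & Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

Silvapulle, M. J. (1981). On the existence of maximum likelihood estimators for the binomial response models. *Journal of the Royal Statistical Society B*, 43, 310–313.

Tang, W., & Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. *Electronic Journal of Statistics*, 14. arXiv:1908.06208.

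Verchand, K. A., & Montanari, A. (2024). High-dimensional logistic regression with missing data: Imputation, regularization, and universality. arXiv:2410.01093.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

Zhang, X., Yu, D., Zou, G., & Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111, 1775–1790.

Zheng, M., & Liu, Q. (2017). Model averaging for generalized linear model with covariates that are missing completely at random. arXiv preprint.
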